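\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\Eall}{\widehat{E}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\bbF}{\mathbb{F}}

\title{\Large\textbf{Perfect Quantum Network Coding from Linear Codes\\
and Free Classical Communication:\\
A Proof without Phases}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the task of sending quantum states between $k$
source-target pairs in a network whose nodes can all exchange classical
messages for free. Kobayashi, Le~Gall, Nishimura and R\"otteler proved that,
in an acyclic network, the task can be carried out perfectly whenever its
classical counterpart has a linear or vector-linear solution over a finite
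ring. We give a simpler proof. Each edge register starts in the uniform
superposition, each gate permutes the basis states, and each measurement is in
the computational basis. Correctness follows from one change of variables in a
sum, with no Fourier transform and no phase to track or correct. The proof is
constructive, and each node sends at most one classical symbol to each target,
which is within the original communication bound.
\end{abstract}

%=====================================================================
\section{Introduction}
%=====================================================================
\subsection{Background}

In network coding, which goes back to Ahlswede, Cai, Li and Yeung~\cite{ACLY},
a node may compute with the symbols it receives before passing them on. One of
its central tasks is the \emph{$k$-pair problem}: each of $k$ sources has a
message for its own target, and each edge can carry one symbol. The butterfly
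network (see Appendix~\ref{app:example}) is the standard instance that coding
solves and routing does not.

The classical solution of the butterfly network copies symbols, so it does not
apply directly to quantum messages. Indeed, Hayashi et al.~\cite{HINRY} proved
that this network cannot deliver two qubits perfectly. Kobayashi, Le~Gall,
Nishimura and R\"otteler~\cite{KLNR09} showed that free classical communication
removes the obstacle for all linear codes. Their main theorem states that a
classical linear solution over a finite ring $R$ on a graph $G=(V,E)$ yields a
perfect quantum solution for systems of dimension $\abs{R}$. It uses at most
$kM\abs{V}$ classical symbols, where $M$ is the largest fan-in. Here and
below, a code must use the edges in an order in which each symbol depends only
on earlier ones. In an acyclic network such an order always exists.

\subsection{Main results}

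We give a new proof of this theorem, for commutative and noncommutative rings
alike (Theorem~\ref{thm:linear}), and of its vector-linear version
(Theorem~\ref{thm:vector}). As in Ref.~\cite{KLNR09}, classical communication
is free between any two nodes.

The original proof runs the classical code in superposition. This leaves
copies of the data throughout the network, and the work lies in removing them.
One builds a Fourier transform from a cyclic decomposition of the additive
group of $R$, computes the phase caused by measuring in the Fourier basis,
follows these phases through the network, and shows that their product splits
into one factor per target.

None of these steps is needed here. The idea is easiest to see at a node that
merely forwards a symbol. Instead of adding the incoming register to a blank
outgoing one, the node prepares the outgoing register in the uniform
superposition and \emph{subtracts it from the incoming one}:
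\[
\sum_{x,y}\alpha(x)\ket{x}\ket{y}\;\longmapsto\;
\sum_{x,y}\alpha(x)\ket{x-y}\ket{y}\;=\;\sum_{a,y}\alpha(a+y)\ket{a}\ket{y}.
\]
Once $a$ is measured, the outgoing register holds the original state, shifted
by the known amount $-a$. We let every node do the same, using the coefficients
of the classical code. The calculation for the whole network is then this same
line, with vectors in place of symbols.

Our protocol sends at most $k\abs{V}$ classical symbols. The factor $M$
disappears for a minor reason: each node combines its measurement outcomes
before sending them.

\subsection{Related work}

The one-node circuit above is the \emph{$X$-teleportation} of Zhou, Leung and
Chuang~\cite{ZLC}, who attribute it to Bennett and Gottesman. The node
operation of Ref.~\cite{KLNR09} generalizes its Hadamard conjugate,
\emph{$Z$-teleportation}. The two network protocols are related in the same
way. In particular, over $\bbF_2$ ours is the protocol of Ref.~\cite{KLNR09}
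written in the Hadamard basis, with the measurements postponed and their
outcomes combined. The contribution of this paper is the proof: in this form
the protocol can be defined and verified directly, with no reference to the
other basis.

Kobayashi et al.\ later gave a second proof~\cite{KLNR11}, the most elementary
earlier one known to us. It has three passes. The code is simulated forwards,
the edge registers are erased in reverse order, and the source registers are
erased last. Each erasure is a Fourier measurement followed by a phase
correction. That argument gives more than the theorem considered here, since it
allows nonlinear codes and needs classical communication only between
neighbours. We do not reprove these extensions. For linear codes, our proof has
one pass and no erasure argument.

De~Beaudrap and Roetteler~\cite{BR} interpreted the protocols of Kobayashi et
al.\ as measurement-based computations. Epping, Kampermann and
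Bru{\ss}~\cite{EKB} analysed the resulting graph states with the stabilizer
formalism, and the transposed code appears in their analysis. Kato, Owari and
Hayashi~\cite{KOH} extended the construction over finite fields to obtain
secrecy. Closest to our mechanism is the ``out of order'' simulation of
de~Beaudrap and Herbert~\cite[Section~3.1.2]{BH}. There a parity involving a
qubit in uniform superposition is measured in the computational basis, and the
receivers compensate by bit flips. Their circuits combine this step with
Fourier measurements and phase corrections.

On the classical side, describing a linear code by matrices indexed by edges is
standard; see Koetter and M\'edard~\cite{KM}. Our gates use the local
coefficients in transposed form, as in the known fact that linear solutions can
be reversed (see Riis~\cite{Riis}). No result mentioned in this subsection is
used in the proofs.

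%=====================================================================
\section{\boldmath The $k$-pair problem}\label{sec:problem}
%=====================================================================
\subsubsection*{\boldmath The classical $k$-pair problem.}

We work in the model of Ref.~\cite{KLNR09}. We are given a finite directed
graph $G=(V,E)$ with source-target pairs $(s_1,t_1),\ldots,(s_k,t_k)$. For each
$i$, attach a virtual \emph{input edge} $\sigma_i$ entering $s_i$ and a virtual
\emph{output edge} $\tau_i$ leaving $t_i$. Let $\Eall$ consist of $E$ and these
$2k$ edges. Input edges count towards fan-in, so the largest fan-in $M$ is at
least one.

In a \emph{coding scheme} over a finite alphabet $\Sigma$, the edge $\sigma_i$
carries the message $x_i\in\Sigma$. The edges are ordered, with the input edges
first. Every other edge $e$ carries a prescribed function of the symbols on the
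earlier edges that enter the tail of $e$. When $G$ is acyclic, any topological
order will do and the word ``earlier'' is no restriction. The scheme is a
\emph{solution} if $\tau_i$ carries $x_i$ for every $i$ and every choice of
messages.

\subsubsection*{\boldmath The quantum $k$-pair problem.}

Now each $s_i$ holds a register with state space $\Complex^n$, and these $k$
registers are in an unknown, possibly entangled, state. Nodes may perform any
local quantum operations and may send classical messages to any other node.
Each edge of $E$ may carry one $n$-dimensional register. The problem is
\emph{solvable over $\Complex^n$} if some protocol always ends with exactly the
input state in $k$ registers, the $i$-th of which is held by $t_i$.

%=====================================================================
\section{Perfect quantum network coding without phases}
%=====================================================================
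\subsection{Linear coding over rings}\label{sec:linear}

Let $R$ be a finite ring with identity, commutative or not. (Rings without
identity are covered in Section~\ref{sec:vector}.) A scheme over $\Sigma=R$ is
\emph{linear} if the symbol $u_e$ on each non-input edge $e$ is computed as
$u_e=\sum_d A_{e,d}\,u_d$, with constants $A_{e,d}\in R$.

The following is Theorem~1 of Ref.~\cite{KLNR09}, with $k\abs{V}$ in place of
$kM\abs{V}$.

\begin{theorem}\label{thm:linear}
Suppose that an instance of the classical $k$-pair problem on a directed graph
$G=(V,E)$ has a linear solution over $R$, in the sense of
Section~\ref{sec:problem}. Then its quantum version, with free classical
communication, is solvable over $\Complex^{\abs{R}}$. The protocol sends at most
$k\abs{V}\le kM\abs{V}$ elements of $R$ classically, and hence at most
$k\abs{V}\lceil\log_2\abs{R}\rceil$ bits.
\end{theorem}

We first record the classical solution in matrix form. Collect its coefficients
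in an $\Eall\times\Eall$ matrix $A$, filling unused entries with zeros. Thus
$A_{e,d}\ne0$ only if $d$ is earlier than $e$ and enters the tail of $e$.
Define two matrices $B$ and $C$, with rows indexed by $\Eall$ and columns by
$1,\ldots,k$. The entry $B_{e,i}$ is $1$ if $e=\sigma_i$ and $0$ otherwise. The
entry $C_{e,i}$ is the symbol on $e$ when $x_i=1$ and all other messages are
$0$. Then
\begin{equation}\label{eq:code}
C=AC+B
\qquad\text{and}\qquad
C_{\tau_j,i}=\delta_{ij}.
\end{equation}
Row $e$ of the first identity is the rule that defines the symbol on $e$. The
second identity holds because the scheme is a solution.

The protocol has one register $\sfQ_e$ for each $e\in\Eall$, with an
orthonormal basis labelled by $R$.

\medskip
\noindent\textbf{Procedure} \textsc{Transmit}\\
\textsc{input:} registers $\sfQ_{\sigma_1},\ldots,\sfQ_{\sigma_k}$, held by
$s_1,\ldots,s_k$\\
\textsc{output:} registers $\sfQ_{\tau_1},\ldots,\sfQ_{\tau_k}$, held by
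$t_1,\ldots,t_k$
\begin{enumerate}
\item For each non-input edge $e$, the tail of $e$ prepares $\sfQ_e$ in the
uniform superposition of all basis states.
\item The non-input edges take turns, in order. In the turn of $e$, its tail
applies
\[
\ket{r}_{\sfQ_d}\ket{r'}_{\sfQ_e}\longmapsto
\ket{r-r'A_{e,d}}_{\sfQ_d}\ket{r'}_{\sfQ_e}
\]
for every $d$ with $A_{e,d}\neq0$. Then, if $e\in E$, it sends $\sfQ_e$
along $e$.
\item Each node $v$ measures, in the computational basis, the register $\sfQ_d$
of each edge $d$ entering $v$. Calling the outcome $a_d$, it sends
$b_{v,i}=\sum_{d\text{ enters }v}a_d\,C_{d,i}$ to $t_i$, for $i=1,\ldots,k$.
\item Each $t_i$ computes $b_i=\sum_{v\in V}b_{v,i}$ and applies
$\ket{r}\mapsto\ket{r+b_i}$ to $\sfQ_{\tau_i}$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The gates of Step~2 are local, since $A_{e,d}\ne0$ implies that $\sfQ_d$ has
already reached the tail of $e$. Each edge of $E$ carries one register, and
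Step~3 sends at most $k\abs{V}$ elements of $R$.

We treat tuples as row vectors and omit normalization. Let the input state be
$\sum_{x\in R^k}\alpha(x)\ket{x}$. For $z\in R^{\Eall}$ we have
$zB=(z_{\sigma_1},\ldots,z_{\sigma_k})$, so the state after Step~1 is
$\sum_{z}\alpha(zB)\ket{z}$.

Consider Step~2 on a basis state $\ket{z}$. The register $\sfQ_e$ is modified
only in the turns of later edges, so it still holds $z_e$ in its own turn.
Hence $\ket{z}$ is mapped to $\ket{w}$, where $w=z-zA$. The map $z\mapsto w$ is
a bijection of $R^{\Eall}$, because every gate permutes the basis states. By
Eq.~\eqref{eq:code}, $wC=z(C-AC)=zB$. The state after Step~2 is therefore
\[
\sum_{z}\alpha(zB)\ket{z-zA}\;=\;\sum_{w}\alpha(wC)\ket{w}.
\]

Step~3 fixes $w_d=a_d$ for every non-output edge $d$, and leaves a sum over
$y=(w_{\tau_1},\ldots,w_{\tau_k})$. The measured coordinates contribute
$b=(b_1,\ldots,b_k)$ to $wC$, and by Eq.~\eqref{eq:code} the output coordinates
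contribute $y$. So, whatever the outcomes, the output registers are in the
state $\sum_{y\in R^k}\alpha(y+b)\ket{y}$. Step~4 turns this into
$\sum_{y\in R^k}\alpha(y+b)\ket{y+b}$, which is the input state.
\end{proof}

The same calculation holds when each $\alpha(x)$ is a vector in the state space
of an outside system. Entanglement with such a system is therefore preserved as
well.

\subsection{Vector-linear coding}\label{sec:vector}

A scheme over $\Sigma=R^q$ is \emph{$q$-vector-linear} if its symbols, viewed
as columns, are computed as $u_e=\sum_dA_{e,d}\,u_d$ with $q\times q$ matrices
$A_{e,d}$ over $R$. More generally, call a scheme over a finite abelian group
$\Sigma$ \emph{additive} if all its coding functions are group homomorphisms.
Additive schemes include linear and vector-linear schemes over finite rings
without identity.

\begin{theorem}\label{thm:vector}
Suppose that an instance of the classical $k$-pair problem on a directed graph
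$G=(V,E)$ has a solution over $\Sigma$, in the sense of
Section~\ref{sec:problem}, that is vector-linear or, more generally, additive.
Then its quantum version, with free classical communication, is solvable over
$\Complex^{\abs{\Sigma}}$. The protocol sends at most $k\abs{V}\le kM\abs{V}$
elements of $\Sigma$ classically.
\end{theorem}

\begin{proof}
In Procedure \textsc{Transmit} and its analysis, register labels are only
added, subtracted, and multiplied on the right by entries of $A$, $B$ and $C$.
Both therefore remain valid word for word if these entries lie in a ring $K$
with identity and the labels lie in a finite right $K$-module $P$. The
registers then have dimension $\abs{P}$, and the classical messages lie in $P$.

For a $q$-vector-linear scheme, let $K$ be the ring of $q\times q$ matrices
over $R$, and let $P$ be the module of row vectors of length $q$. For a general
additive scheme, let $K$ be the endomorphism ring of $\Sigma$, and let
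$P=\mathrm{Hom}(\Sigma,\mathbb{Q}/\mathbb{Z})$, with $p\gamma=p\circ\gamma$. In
both cases $\abs{P}=\abs{\Sigma}$. In the second case this is the standard fact
that a finite abelian group and its dual have the same order.

In both cases the coding rules read $u_e=\sum_dA_{e,d}\,u_d$ with
$A_{e,d}\in K$. Define $B$ as before. Let $C_{e,i}\in K$ be the map that takes
$x_i$ to the symbol on $e$ when all other messages are $0$. Then
Eq.~\eqref{eq:code} holds for the same reasons as before, and the theorem
follows.
\end{proof}

%=====================================================================
\section{Concluding remarks}
%=====================================================================

With free classical communication, the passage from a linear solution of the
$k$-pair problem to a perfect quantum solution comes down to the identity
$(z-zA)C=zB$. The protocol needs only uniform superpositions, permutations of
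the basis, and measurements in that basis.

Linearity is essential to our argument, since the gates use the coefficients of
the code in transposed form. We do not know whether these three kinds of
operations also suffice for the nonlinear codes treated in Ref.~\cite{KLNR11}.

\appendix

%=====================================================================
\section{Example: the butterfly network}\label{app:example}
%=====================================================================

This appendix follows Procedure \textsc{Transmit} on the butterfly network over
$R=\bbF_2$. It is not needed for the proofs. The nodes are
$s_1,s_2,n_1,n_2,t_1,t_2$, and the edges are listed in the table below. In the
classical solution, each node puts the sum of its incoming symbols on all of
its outgoing edges.

Let the input state be $\sum_{x_1,x_2}\alpha(x_1,x_2)\ket{x_1,x_2}$. After
Step~1 the state is a sum over all values of the eleven bits in the fourth
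column, with amplitudes proportional to $\alpha(x_1,x_2)$. In Step~2 each node
applies a controlled-NOT gate from each of its outgoing registers to each of
its incoming registers. This produces the last column.

\begin{center}
\begin{tabular}{ccccl}
\hline
edge & endpoints & row of $C$ & before Step~2 & after Step~2\\
\hline
$\sigma_1$ & into $s_1$   & $(1,0)$ & $x_1$ & $a_{\sigma_1}=x_1+z_1+z_2$\\
$\sigma_2$ & into $s_2$   & $(0,1)$ & $x_2$ & $a_{\sigma_2}=x_2+z_3+z_4$\\
$1$        & $s_1\to t_2$ & $(1,0)$ & $z_1$ & $a_1=z_1+y_2$\\
$2$        & $s_1\to n_1$ & $(1,0)$ & $z_2$ & $a_2=z_2+z_5$\\
$3$        & $s_2\to t_1$ & $(0,1)$ & $z_3$ & $a_3=z_3+y_1$\\
$4$        & $s_2\to n_1$ & $(0,1)$ & $z_4$ & $a_4=z_4+z_5$\\
$5$        & $n_1\to n_2$ & $(1,1)$ & $z_5$ & $a_5=z_5+z_6+z_7$\\
$6$        & $n_2\to t_2$ & $(1,1)$ & $z_6$ & $a_6=z_6+y_2$\\
$7$        & $n_2\to t_1$ & $(1,1)$ & $z_7$ & $a_7=z_7+y_1$\\
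$\tau_1$   & out of $t_1$ & $(1,0)$ & $y_1$ & $y_1$\\
$\tau_2$   & out of $t_2$ & $(0,1)$ & $y_2$ & $y_2$\\
\hline
\end{tabular}
\end{center}

Step~3 measures the first nine registers. From the messages they receive, the
targets compute
\begin{align*}
b_1&=a_{\sigma_1}+a_1+a_2+a_5+a_6+a_7,\\
b_2&=a_{\sigma_2}+a_3+a_4+a_5+a_6+a_7.
\end{align*}
Substituting from the table, every $z_j$ cancels, and we find $b_1=x_1+y_1$ and
$b_2=x_2+y_2$. For given outcomes, each value of $(y_1,y_2)$ comes from exactly
one value of the original eleven bits. The targets thus hold
\[
\sum_{y_1,y_2\in\bbF_2}\alpha(y_1+b_1,\,y_2+b_2)\ket{y_1,y_2}.
\]
In Step~4 each $t_i$ flips its qubit if $b_i=1$, which restores the input
state.

\end{document}
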